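# A Lyapunov-based Approach to Approximating the Largest Safe Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In many applications of reinforcement learning (RL), the final choice of action is left to a human or to an untrusted agent. The task is then to offer as many actions as possible while ensuring that every way of choosing among them is safe. This problem has been studied since 2008, under the names of non-deterministic policies, set-valued policies, permissive controllers and shields. It is known to be NP-hard, but its approximability has remained open. We determine it. For horizon $H$, tolerance $\zeta$ and additive slack $\delta$ in the safety constraint, the best ratio attainable in polynomial time is $\Theta(\max\{1,\zeta H/\delta\})$ unless P = NP. Our algorithm builds *Lyapunov* functions from sparse, pairwise independent auxiliary costs. We also give a tight ratio for minimizing the number of blocked actions around a prescribed baseline policy, a gap-dependent ratio that is free of the horizon, and a learning guarantee for unknown dynamics.

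## 1 Introduction

RL algorithms usually prescribe one action in each state, but many systems only restrict the choices of another decision maker. A clinical decision aid should list all acceptable treatments [17, 21]. A shield should let a learning agent act freely unless it endangers the system [2, 15]. In both cases the restriction must be safe against every compliant behavior, and it should remove few options.

The standard model is a *set-valued policy* in a Markov decision process (MDP), which assigns a set of actions to each state and is evaluated by its worst compliant policy. Milani Fard and Pineau [17, 18] posed the problem of finding the largest set-valued policy that is near-optimal from every state. Dräger et al. [10] studied the same question under a bound on the expected cost from the initial state, and Junges et al. [16] used such sets for safe exploration.

The difficulty is that actions which are harmless separately can be harmful together. The problem is NP-hard [10, 18], and exact methods rely on integer programming or satisfiability solvers. The available efficient methods [15, 18, 21] use local thresholds and come with no approximation ratio. Recent work on probabilistic shields [12, 13] studies qualitative notions of permissiveness, and shows that safety is incompatible with admitting every safe policy [13]. To our knowledge, neither a ratio independent of the size of the MDP nor an inapproximability bound was known.

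Our starting point is the Lyapunov method of Chow et al. [8] for constrained MDPs. They add an auxiliary cost to the constraint cost of a baseline policy, and the resulting value function turns a global constraint into one linear inequality per state. Their purpose is to optimize a return safely. They propose two auxiliary costs, a constant and a spike at a single state. For our problem neither suffices alone. We show that a constant combined with many scattered spikes, followed by a re-optimization of the baseline, is optimal up to a universal factor.

This paper makes four contributions, stated in terms of $\kappa=\max\{1,\zeta H/\delta\}$. First, we give a deterministic polynomial-time $O(\kappa)$-approximation for the largest safe set-valued policy. Second, we prove a matching NP-hardness result, and show that the number of *blocked* actions cannot be approximated within any constant. Third, when a given baseline must remain available, we show that the latter problem has optimal ratio $\Theta(\kappa)$, and we remove the horizon from the former for actions whose gaps are not small. Fourth, we show that the first guarantee can be reached from samples, at the rate needed to learn a single near-optimal policy when $\delta$ is of order $\zeta$.

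## 2 Preliminaries

We consider a finite MDP with $n\ge2$ states $\mathcal X$, an initial state $x_0$, a set $\mathcal E$ of available state-action pairs, costs $d(x,a)\in[0,1]$, transition laws $P_{x,a}$ and a discount $\gamma\in[0,1)$. All inputs are rational. We write $P_{x,a}U$ for the mean of $U$ at the next state. One may read $1-\gamma$ as the probability that the episode ends after a step, so that $H=1/(1-\gamma)$ is its expected length.

Let $V^\pi$ be the expected discounted cost of a policy $\pi$, and let $V^*=\min_\pi V^\pi$. The *gap* of an action is
$$g(x,a)=d(x,a)+\gamma P_{x,a}V^*-V^*(x)\ge0 .$$
Every state has an action of gap zero, and $V^\pi-V^*$ is the expected discounted sum of the gaps under $\pi$. Define the Bellman operator $T_a[U](x)=g(x,a)+\gamma P_{x,a}U$.

A set-valued policy is a set $\Pi\subseteq\mathcal E$ that contains a non-empty action set $\Pi(x)$ at each state. Its *regret* $R_\Pi(x)$ is the supremum of $V^\pi(x)-V^*(x)$ over all policies, possibly history-dependent, that use only actions in $\Pi$. The supremum is attained by a deterministic stationary policy, and $R_\Pi$ is the unique solution of
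$$R_\Pi(x)=\max_{a\in\Pi(x)}T_a[R_\Pi](x).\tag{1}$$

Given tolerances $0\le\zeta_0\le\zeta$ with $\zeta>0$, we call $\Pi$ *$\delta$-safe* if
$$R_\Pi(x)\le\zeta+\delta\ \text{ for all }x,\qquad R_\Pi(x_0)\le\zeta_0+\delta,$$
and *safe* if it is $0$-safe. The case $\zeta_0=\zeta$ is near-optimality from every state. Appendix A shows that the definition also covers shields with a bound on the failure probability, as well as multiplicative tolerances. For weights $w:\mathcal E\to\mathbb R_{\ge0}$, the problems of interest are the following.

> **Problem $\mathcal{MAX}$:** Maximize $w(\Pi)$ over safe $\Pi$.
>
> **Problem $\mathcal{MIN}$:** Minimize $w(\mathcal E\setminus\Pi)$ over safe $\Pi$.

An *$\alpha$-approximation with slack $\delta$* returns a $\delta$-safe $\Pi$ whose objective is within a factor $\alpha$ of the best safe one.

Some slack is necessary. Take a graph without isolated vertices, and set $\gamma=1/2$ and $\zeta_0=\zeta=1$. Give each vertex a free action of weight zero that leads to a cost-free sink, and an action of cost and weight one that leads to a random neighbor. The costly actions are safe together exactly when their vertices form an independent set. Hence, for $\delta=0$, no ratio $n^{1-c}$ with $c>0$ is possible unless P = NP [22]. From now on $\delta>0$. Existing approaches are reviewed in Appendix B.

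## 3 A Lyapunov Approach for Set-Valued Policies

We define the set of Lyapunov functions
$$\mathcal L(\delta)=\Big\{L:\mathcal X\to[0,\zeta+\delta]\ :\ \min_aT_a[L]\le L,\ \ L(x_0)\le\zeta_0+\delta\Big\},$$
and the induced set-valued policy $\mathcal F_L=\{(x,a):T_a[L](x)\le L(x)\}$. These definitions follow [8], except that the minimum over actions replaces a fixed baseline. The next lemma shows that nothing is lost by searching over Lyapunov functions.

**Lemma 1.** *A set-valued policy $\Pi$ is $\delta$-safe if and only if $\Pi\subseteq\mathcal F_L$ for some $L\in\mathcal L(\delta)$.*

The proof is in Appendix C.1. To construct good Lyapunov functions, we use the parameters
$$s=\frac{\min\{\delta,\zeta\}}6,\qquad B=\zeta+2s,\qquad \beta=\max\Big\{0,\ \gamma-\frac{(1-\gamma)\delta}{2B}\Big\},\qquad p=\frac{s(1-\beta)}{4B}.$$
Here $B$ bounds the height of a spike and $p$ is the density of spikes. Half of the slack is spent on a constant auxiliary cost, which lets us work with the smaller discount $\beta$.

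Call $U\ge0$ a *supersolution* if $U(x)\ge\min_a\{g(x,a)+\beta P_{x,a}U\}$ for all $x$. For $b:\mathcal X\to\mathbb R_{\ge0}$, define the *envelope* $\operatorname{Env}[b]$ as the unique solution of
$$W(x)=\max\Big\{b(x),\ \min_a\{g(x,a)+\beta P_{x,a}W\}\Big\}.\tag{2}$$

**Lemma 2.** *$\operatorname{Env}[b]$ is the least supersolution above $b$. It is bounded by $\max_xb(x)$, and it can be computed with at most $n$ linear programs.*

The proof is in Appendix C.2. A spike at $x$ opens each action at $x$ that belongs to some safe set, provided that a policy from that set rarely meets the other spikes. Different actions may need different policies for this purpose. We never have to find these policies, because the envelope lies below the Lyapunov functions of all of them at once.

The spikes are placed by hashing. Choose a prime $Q\in[n,2n]$, identify the states with distinct residues modulo $Q$, and define
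$$S_{i,j}=\big\{x:\ (ix+j \bmod Q)\le p(Q-1)\big\},\qquad 1\le i<Q,\quad 0\le j<Q .$$

> **Algorithm 1: Sparse Lyapunov Sets**
>
> **Input:** An MDP, tolerances $\zeta_0,\zeta$ and slack $\delta$.
>
> **Step 0:** For each $x$, find by bisection the largest multiple $\theta(x)$ of $s$ in $[0,\zeta]$ such that $\operatorname{Env}[\theta(x)\mathbf 1_x](x_0)\le\zeta_0$.
>
> **Step 1:** For each $S=S_{i,j}$, compute $L_S=\operatorname{Env}[(\theta+2s)\mathbf 1_S]+\delta/2$. If $L_S(x_0)>\zeta_0+\delta$, replace $L_S$ by the constant $\delta/2$.
>
> **Return** the list of the $Q(Q-1)$ sets $\mathcal F_{L_S}$.

**Theorem 1.** *Algorithm 1 runs in polynomial time, and every member of its list is $\delta$-safe. Every pair $(x,a)$ that belongs to some safe set-valued policy belongs to at least a fraction $1/(350\kappa)$ of the list. Consequently, for any weights, the heaviest member is a $350\kappa$-approximation for $\mathcal{MAX}$ with slack $\delta$.*

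The proof is in Appendix C.3. Its use of Markov's inequality, conditioned on one sampled item, is borrowed from randomized rounding with alterations [6]. Note that the list does not depend on the weights. By greedy covering, $O(\kapp\log|\mathcal E|)$ of its members contain every action that can be used safely, so this many restrictions suffice to make each such action available.

The algorithm computes $O(n^2+n\log(\zeta/s))$ envelopes. Our next result shows that no other polynomial-time method does substantially better. Since costs can be rescaled, we state lower bounds for $\zeta=1$.

**Theorem 2.** *Fix $\zeta_0=\zeta=1$ and any rational $H\ge2$ and $\delta>0$ with $\kappa\ge128$. Even with unit weights and slack $\delta$, it is NP-hard to approximate (i) $\mathcal{MAX}$ within $\kappa/65$, or (ii) $\mathcal{MIN}$ within any constant. If $\delta\le1/16$, both statements also hold when the only constraint is on the failure probability from $x_0$.*

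The proof, given in Appendix C.4, follows the pattern of reductions from label cover to set cover [11]. Theorems 1 and 2 together show that the optimal ratio for $\mathcal{MAX}$ is $\Theta(\kappa)$, with universal constants, for every $H\ge2$ and every slack.

## 4 Safe Action Sets Using Baselines and Samples

The hardness in Theorem 2 comes from choosing which of many equally good actions to keep. In applications this choice is often made in advance, because a recommended or fallback policy must always be available. Let $\pi_B$ be a safe deterministic policy. In the *anchored* problems, both the output and the benchmark must contain $\pi_B$. As in [8], the relevant Lyapunov functions then form a polytope,
$$\mathcal L_{\pi_B}=\{L\in\mathcal L(0):\ T_{\pi_B(x)}[L](x)\le L(x)\ \text{for all }x\}.$$
Consider the linear program
$$\min_{L\in\mathcal L_{\pi_B}}\ \sum_{(x,a):\,g(x,a)\le\zeta}w(x,a)\,\max\{0,\ T_a[L](x)-L(x)\}.\tag{3}$$

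**Theorem 3.** *If $L$ solves (3), then $\mathcal F_{L+\delta}$ is a $2\kappa$-approximation for anchored $\mathcal{MIN}$ with slack $\delta$. For the parameters of Theorem 2, approximating this problem within $\kappa/12$ is NP-hard.*

The proof is in Appendix D.1. It combines classical threshold rounding [14] with the hardness of hypergraph vertex cover [9].

A baseline also helps with $\mathcal{MAX}$. We relax the choice of Lyapunov function to a semidefinite program, and place spikes on clusters of states that receive nearby vectors.

**Theorem 4.** *Suppose that $\zeta_0=\zeta$ and that $\pi_B$ uses only actions of gap zero. Let $0<\Delta\le\zeta$ and $\xi=\frac{\Delta}{\zeta}\cdot\frac{\delta}{\zeta+\delta}$. A randomized polynomial-time algorithm returns an anchored $\delta$-safe $\Pi$ such that, for every anchored safe $\Pi^*$,*
$$\mathbb E\,w(\Pi)\ \ge\ \Omega\Big(\frac{\xi^3}{\log^3|\mathcal E|}\Big)\cdot w\big(\Pi^*\cap\{g\ge\Delta\}\big).$$

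This ratio does not depend on $H$. The proof is in Appendix D.2. Rounding by small random clusters is familiar from small-set expansion [5], and we use the clustering of Miller, Peng and Xu [19].

### 4.1 Learning Safe Action Sets

Suppose now that the transitions are unknown but can be sampled at any pair. A set-valued policy may contain exponentially many policies. However, one Lyapunov function certifies all of them, so we only need to estimate the transitions along that function.

**Theorem 5.** *Let $\zeta_0=\zeta$, let $\zeta,\delta\in(0,H]$, and set $\varepsilon=\min\{\zeta,\delta\}/8$. Draw $N=\widetilde O(H^3/\varepsilon^2)$ next states for each pair, where $\widetilde O$ hides a logarithm of $|\mathcal E|H/(\varepsilon\eta)$. Run Algorithm 1 on the empirical MDP with both tolerances $\zeta+2\varepsilon$ and slack $\delta/2$. For any fixed weights, with probability at least $1-\eta$, all members of the list are $\delta$-safe in the true MDP, and the heaviest is an $875\kappa$-approximation for $\mathcal{MAX}$.*

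The proof, in Appendix D.3, uses the absorbing-state device of [1] and the total variance argument of [4]. When $\delta$ is of order $\zeta$, the sample size matches, up to logarithms, the minimax rate for learning one $\zeta$-optimal policy [4, 20].

## 5 Conclusion

We determined the approximability of the largest safe set-valued policy up to a universal constant. The optimal algorithm uses Lyapunov functions with sparse auxiliary costs, and it can be run from samples. We also found the optimal ratio for blocking as few actions as possible around a baseline. We have not settled anchored $\mathcal{MAX}$ when actions have very small gaps, where we do not know whether a dependence on $H$ is necessary. Another direction is to extend these constructions to function approximation.

## A Safety Constraints for Set-Valued Policies

### A.1 Probability of Failure

Let failure be an absorbing, cost-free state, and let $d(x,a)$ be the probability of entering it in the next step. Then $V^\pi\le1$ is the probability of failing during the episode. With $\zeta=1$ the statewise condition is vacuous. With $\zeta_0=\nu-V^*(x_0)$, safety means that every compliant agent fails with probability at most $\nu$.

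### A.2 Multiplicative Tolerance

In [17, 21] rewards are maximized, and the requirement is $R_\Pi\le\zeta V^*$. Suppose that rewards lie in $[r_{\min},r_{\max}]$ with $r_{\min}>0$. Dividing (1) by $V^*(x)$ gives the same equation for $R_\Pi/V^*$, with gaps $g(x,a)/V^*(x)$ and discounted kernel $\gamma P_{x,a}(y)V^*(y)/V^*(x)$. The rows of this kernel sum to at most $1-r_{\min}/(Hr_{\max})$. After sending the missing mass to a sink, Theorem 1 applies with horizon $Hr_{\max}/r_{\min}$.

Our hard instances, with rewards $2-d$, have a constant optimal value. The additive and multiplicative criteria therefore coincide on them up to scaling.

## B Existing Approaches

**Exact methods.** The integer programs of [10, 18] and the solver-based search of [16] take exponential time in the worst case.

**Constant auxiliary cost.** The constant Lyapunov function $L=\zeta_0+\delta$ keeps exactly the actions with gap at most $(\zeta_0+\delta)/H$. This corresponds to the constant auxiliary cost of [8], and is the additive form of the conservative policy of [18]. Its ratio is unbounded. Suppose that every state has a free action and an action of cost $\zeta$, both leading to a cost-free sink, and that $\zeta_0=\zeta$. All actions are safe together, yet the rule drops every costly one as soon as $H>1+\delta/\zeta$. A single spike recovers only one of them.

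**Related hardness.** Chadha and Viswanathan [7] prove that the smallest sub-MDP witnessing a *violation* of safety is hard to approximate. Our problems instead ask for a large sub-MDP in which no policy violates safety.

## C Proofs of the Results in Section 3

### C.1 Proof of Lemma 1

The right-hand side of (1) defines a monotone contraction. If $\Pi\subseteq\mathcal F_L$, it maps $L$ to a function below $L$, and iterating gives $R_\Pi\le L$. Conversely, if $\Pi$ is $\delta$-safe, then (1) shows that $L=R_\Pi$ lies in $\mathcal L(\delta)$ and that $\Pi\subseteq\mathcal F_L$. ∎

### C.2 Proof of Lemma 2

The right-hand side of (2) is a monotone contraction, and its fixed point is a supersolution above $b$. It maps any supersolution $U\ge b$ below $U$, so $\operatorname{Env}[b]\le U$. Non-negative constants are supersolutions, which gives the bound.

For $Y\subseteq\mathcal X$, let $W_Y$ be the optimal value of the MDP with costs $g$ and discount $\beta$ that stops on $Y$ with terminal cost $b$. It is computed by one linear program. Start from $Y=\mathcal X$, where $W_Y=b$. While some $x\in Y$ satisfies $\min_a\{g(x,a)+\beta P_{x,a}W_Y\}>b(x)$, remove it from $Y$. The new Bellman operator maps the old value above itself, so the value can only increase and stays above $b$. After at most $n$ removals, $W_Y$ solves (2). ∎

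### C.3 Proof of Theorem 1

The running time follows from Lemma 2. Step 0 is well defined because $\operatorname{Env}$ is monotone and $\operatorname{Env}[0]=0$.

*Safety.* Let $b=(\theta+2s)\mathbf 1_S$, $W=\operatorname{Env}[b]$ and $L=W+\delta/2$. Then $W\le B$, so $L\le\zeta+\delta$. Since $(\gamma-\beta)B\le(1-\gamma)\delta/2$, we have
$$g(x,a)+\beta P_{x,a}W\le W(x)\quad\Longrightarrow\quad T_a[L](x)\le W(x)+(\gamma-\beta)B+\gamma\delta/2\le L(x).\tag{4}$$
By (2), the premise holds for some action at each state. Hence $L\in\mathcal L(\delta)$ whenever it passes the test at $x_0$. The constant $\delta/2$ is also in $\mathcal L(\delta)$. By Lemma 1, all members of the list are $\delta$-safe.

*Sampling.* Let $(i,j)$ be uniform and let $k=1+\lfloor p(Q-1)\rfloor$. The hash values of two distinct states $x,y$ are uniform over pairs of distinct residues. Therefore
$$\mathbb P(x\in S)=\frac kQ\ge\frac p2,\qquad \mathbb P(y\in S\mid x\in S)=\frac{k-1}{Q-1}\le p .$$
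Fix a safe $\Pi^*$ and a pair $(x,a)\in\Pi^*$. For a deterministic stationary policy $\sigma$, define the value of the other spikes as
$$U_\sigma(y)=\mathbb E\Big[\sum_{t\ge0}\beta^tB\,\mathbf 1\{X_t\in S\setminus\{x\}\}\ \Big|\ X_0=y,\ \sigma\Big],$$
where the expectation is over the trajectory. It satisfies $U_\sigma\ge\beta P_\sigma U_\sigma$ everywhere, and $U_\sigma\ge B$ on $S\setminus\{x\}$. If $\sigma$ and $y$ do not depend on $S$, then $\mathbb E[U_\sigma(y)\mid x\in S]\le Bp/(1-\beta)=s/4$. Thus
$$\mathbb P(U_\sigma(y)>s\mid x\in S)\le1/4.\tag{5}$$

*The action is allowed.* The function $R=R_{\Pi^*}$ is a supersolution. For $0\le t\le R(x)$, Lemma 2 gives $\operatorname{Env}[t\mathbf 1_x](x_0)\le R(x_0)\le\zeta_0$. It follows that $\theta(x)>R(x)-s$, and so $b(x)\ge R(x)+s$ when $x\in S$.

Choose $\sigma$ inside $\Pi^*$ with $\sigma(x)=a$. Suppose that $x\in S$ and $U_\sigma(x)\le s$, and define
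$$\overline W=R+U_\sigma+u,\qquad u=b(x)-R(x)-U_\sigma(x)\ge0 .$$
Then $\overline W\ge b$, $\overline W(x)=b(x)$, and $g_\sigma+\beta P_\sigma\overline W\le\overline W$. Lemma 2 gives $W\le\overline W$, and consequently
$$g(x,a)+\beta P_{x,a}W\le\overline W(x)=b(x)\le W(x).$$
By (4), $(x,a)\in\mathcal F_L$.

*The test at $x_0$ is passed.* Let $W^x=\operatorname{Env}[\theta(x)\mathbf 1_x]$, and let $\sigma'$ attain the minimum in (2) for $W^x$. Then $W^x+2s+U_{\sigma'}$ is a supersolution above $b$. If $U_{\sigma'}(x_0)\le s$, we obtain
$$L(x_0)\le\zeta_0+3s+\delta/2\le\zeta_0+\delta .$$

Applying (5) twice shows that $(x,a)\in\mathcal F_{L_S}$ with probability at least $p/4$.

*The constant.* If $\delta\le\zeta$, then $B\le4\zeta/3$ and $1-\beta\ge1/H$, so $p\ge1/(32\kappa)$. If $\delta>\zeta$, then $s/(4B)=1/32$ and $1-\beta\ge\min\{1,3\delta/(8\zeta H)\}$, so $p\ge3/(256\kappa)$. In both cases $p/4\ge1/(350\kappa)$. Summing over the pairs of an optimal $\Pi^*$ shows that the average weight in the list is at least $w(\Pi^*)/(350\kappa)$. ∎

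### C.4 Proof of Theorem 2

A label cover instance is a biregular bipartite graph with a map $\pi_{uv}:[K]\to[K]$ on each edge $(u,v)$. Labels $i_u,j_v$ satisfy the edge if $\pi_{uv}(j_v)=i_u$. For every $\tau>0$ there is a constant $K$ such that it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\tau$ can [3]. We take a large integer $q$ and $\tau=q^{-4}$.

*Construction.* The MDP moves in cycles of four steps.

1. From $x_0$, the only action leads to a uniformly random left vertex $u$.
2. At $u$, the agent picks a label $i$ that lies in the image of $\pi_{uv}$ for every neighbor $v$. It moves to $(u,v,i)$ for a uniformly random neighbor $v$. If no such label exists, the instance is unsatisfiable and we reject it directly.
3. At $(u,v,i)$, the agent picks $j\in\pi_{uv}^{-1}(i)$. It moves to a *leaf* $(v,z)$, where $z$ is uniform in $[q]^K$ subject to $z_j=1$.
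4. Each leaf has one free action and $D$ identical *risky* actions of cost one. All of them return to $x_0$.

All other costs are zero, so $V^*=0$ and $g=d$. Let $m$ be the total number of risky pairs. We choose $D$ so that there are at most $m/q$ other pairs. The MDP has polynomial size.

*Completeness.* Suppose that labels $i_u,j_v$ satisfy all edges. Allow only $i_u$ at $u$, only $j_v$ at $(u,v,i_u)$, and one arbitrary action at the other states $(u,v,i)$. Allow the free action at every leaf, and the risky actions at the leaves with $z_{j_v}\ne1$. No risky action is reachable from $x_0$, so $R_\Pi(x_0)=0$ and $R_\Pi\le1$. This $\Pi$ is safe. It keeps at least $(1-1/q)m$ pairs and blocks at most $2m/q$.

*Soundness.* Suppose that at most a fraction $q^{-4}$ of the edges can be satisfied, and let $\Pi$ be $\delta$-safe. Call a leaf *open* if $\Pi$ allows a risky action there. Let $f_v(z)$ be the indicator that $(v,z)$ is open, and let $\varphi$ be the fraction of open leaves. Define
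$$\Lambda_v=\big\{j:\ \mathbb E[f_v\mid z_j=1]<\mathbb Ef_v-1/q\big\}.$$
The functions $\mathbb E[f_v\mid z_j]-\mathbb Ef_v$ are the projections of $f_v$ onto mutually orthogonal subspaces. Each $j\in\Lambda_v$ gives a projection of squared norm at least $q^{-3}$. Hence $|\Lambda_v|\le q^3$.

Fix one allowed action $i_u$ at each $u$, and one allowed action $j_{uv}$ at each $(u,v,i_u)$. Label each $v$ by a uniform element of $\Lambda_v$, or arbitrarily if this set is empty. An edge with $j_{uv}\in\Lambda_v$ is then satisfied with probability at least $q^{-3}$. Such edges therefore form at most a fraction $1/q$ of all edges. Under the fixed actions, each cycle thus reaches an open leaf with probability
$$\psi\ge\varphi-2/q .$$
Taking a risky action at every open leaf gives
$$R_\Pi(x_0)\ge\frac{\psi\gamma^3}{1-\gamma^4}\ge\frac{\psi\gamma^3H}4 .$$
If $\psi>0$, there is an open leaf, and its regret is $1+\gamma R_\Pi(x_0)\le1+\delta$. Since $\gamma\ge1/2$, we conclude that $\psi\le64\delta/H=64/\kappa$.

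It follows that $\Pi$ keeps at most $(64/\kappa+3/q)m$ pairs and blocks at least $(1/2-2/q)m$. Comparing with the completeness case for large enough $q$ proves (i) and (ii).

*Failure probability.* Let the risky actions lead to the failure state, and set $\zeta_0=0$. Completeness is unchanged. In the soundness case,
$$\delta\ge R_\Pi(x_0)\ge\frac{\gamma^3\psi}{1-\gamma^4(1-\psi)}\ge\frac{\psi/8}{4/H+\psi}.$$
For $\delta\le1/16$, this again gives $\psi\le64\delta/H$. ∎

## D Proofs of the Results in Section 4

### D.1 Proof of Theorem 3

*Upper bound.* We have $L+\delta\in\mathcal L(\delta)$. The set $\mathcal F_{L+\delta}$ consists of the pairs with $T_a[L](x)-L(x)\le\delta/H$, so it is anchored and $\delta$-safe.

Let $\Pi^*$ be optimal. It blocks all pairs with $g>\zeta$, of total weight $w_1$, and further pairs of total weight $w_2$. The function $R_{\Pi^*}$ is feasible in (3). Its violation is zero on $\Pi^*$ and at most $2\zeta$ on the other pairs in the sum. So the value of (3) is at most $2\zeta w_2$, and our output blocks weight at most
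$$w_1+(H/\delta)\,2\zeta w_2\le2\kappa(w_1+w_2).$$

*Lower bound.* For $k\ge3$ and $c>0$, it is NP-hard to approximate minimum vertex cover in $k$-uniform hypergraphs within $k-1-c$ [9]. Take $k=\lfloor\kappa/9\rfloor$ and a hypergraph on $m$ vertices.

The states are $x_0$, the vertices and a sink. The baseline moves to the sink at no cost. For each hyperedge, $x_0$ has a free action of weight $km$ that leads to a uniformly random vertex of that hyperedge. Each vertex has a risky action of weight one and cost $c_0=1-\gamma^2(1-1/k)$ that returns to $x_0$.

Suppose that we block exactly the risky actions of a vertex cover. The largest regret $r$ at a vertex satisfies $r\le c_0+\gamma^2(1-1/k)r$. Thus $r\le1$, and the result is safe.

Conversely, suppose that some hyperedge action and the risky actions of all its vertices are allowed. The regret at these vertices is at least
$$\frac{c_0}{1-\gamma^2}=1+\frac{\gamma^2}{k(1-\gamma^2)}\ge1+\frac H{8k}>1+\delta .$$
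So a $\delta$-safe solution that blocks weight less than $km$ must block a vertex cover. Since $\kappa/12\le k-2$ for $\kappa\ge128$, a $\kappa/12$-approximation would approximate vertex cover within $k-2$. ∎

### D.2 Proof of Theorem 4

Rescale so that $\zeta=1$. Let $X_t$ be the baseline chain, sent to a cemetery state with probability $1-\gamma$ at each step. All functions and vectors vanish at the cemetery. Call $U$ *excessive* if $U\ge0$ and $U\ge\gamma P_{\pi_B}U$. Then $U(X_t)$ is a supermartingale. The probability $h_S(y)$ that the chain started at $y$ ever visits $S$ is excessive.

*Relaxation.* Let $\mathcal Z$ be the set of pairs $z$ with $g(z)\ge\Delta$ for which $\pi_B\cup\{z\}$ is safe. It contains $\Pi^*\cap\{g\ge\Delta\}$. The variables are a unit vector $\mathbf 1$, vectors $v_x$ for $x\in\mathcal X$, and vectors $u_z$ for $z\in\mathcal Z$. Writing $c_z=\|u_z\|^2$ and $Y_z(y)=\langle u_z,v_y\rangle$, we maximize $\sum_zw(z)c_z$ subject to the following constraints.

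- (a) For each $z=(x,a)$, the function $Y_z$ is excessive, $Y_z\le c_z\le1$, and $Y_z(x)\ge c_zg(z)+\gamma P_zY_z$.
- (b) For each $x$, the function $y\mapsto\langle\mathbf 1-v_x,v_y\rangle$ is excessive.

Any anchored safe $\Pi$ gives the feasible point $v_x=R_\Pi(x)\mathbf 1$, with $u_z=\mathbf 1$ on $\Pi$ and $u_z=0$ elsewhere. The optimal value is therefore at least $w(\Pi^*\cap\mathcal Z)$, and at least $\max_{z\in\mathcal Z}w(z)$. By the latter bound, the pairs with $c_z\ge1/(2|\mathcal E|)$ carry at least half of it.

As is customary, we treat this bounded semidefinite program as solved exactly. Exponentially small errors affect only the constants below, and the safety of the output does not depend on the solution.

*The baseline moves slowly.* Let $A(y)=2\langle\mathbf 1,v_y\rangle-\|v_y\|^2\le1$. For a stopping time $\tau$ of the chain started at $x$, constraint (b) gives
$$\mathbb E\|v_{X_\tau}-v_x\|^2=A(x)-\mathbb EA(X_\tau)-2\langle\mathbf 1-v_x,\ v_x-\mathbb Ev_{X_\tau}\rangle\le A(x)-\mathbb EA(X_\tau).$$
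Fix $0<r\le1$, and stop the chain each time it dies or moves farther than $r$ from its previous stopping position. Summing the inequality over these times shows that the expected number of stops before death is at most $r^{-2}$. Hence, from any start, the trajectory is covered by at most $2r^{-2}$ balls of radius $r$ in expectation.

*Rounding.* Draw $c$ uniformly from $\{2^{-j}:0\le j\le\lceil\log_2(2|\mathcal E|)\rceil\}$, and set $r=\xi\sqrt c/(4\ln(4n))$. Draw independent exponential variables $Z_y$ with mean $r$, and put each state $x$ in the cluster of the state $y$ that maximizes $Z_y-\|v_x-v_y\|$. Select each cluster independently with probability $\rho=\xi r^2/120$, and let $S$ be the union of the selected clusters. Output $\mathcal F_L$ for $L=(1+\delta)h_S$. Since $h_S$ is excessive and the baseline has gap zero, this set is anchored and $\delta$-safe.

We need two standard properties of the clusters [19]. First, a state in the cluster of $y$ is within distance $Z_y$ of $y$. Thus, with probability at least $3/4$, all diameters are at most $2r\ln(4n)=\xi\sqrt c/2$.

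Second, a fixed ball of radius $r$ can meet the cluster of $y$ only if the score of $y$ at the center is within $2r$ of the best other score. For every real $t$ we have $\mathbb P(Z_y\ge t-2r)\le e^2\,\mathbb P(Z_y\ge t)$. Summing over $y$ shows that the ball meets at most $e^2$ clusters in expectation. A trajectory therefore visits at most $15r^{-2}$ clusters in expectation.

*Each pair is kept often enough.* Fix $z=(x,a)$ with $c_z\ge1/(2|\mathcal E|)$. Condition on $c\le c_z<2c$, and on the selection of the cluster $C$ that contains $x$. The latter event has probability $\rho$, and it changes neither the law of the clusters nor the other selections. Thus $\mathbb E[\gamma P_zh_{S\setminus C}]\le15\rho r^{-2}=\xi/8$. With probability at least $1/2$, we have both
$$\gamma P_zh_{S\setminus C}\le\xi/2\qquad\text{and}\qquad\operatorname{diam}C\le\xi\sqrt c/2 .$$
Let $W=Y_z/c_z$. By the Cauchy–Schwarz inequality, $W\ge W(x)-\xi/2$ on $C$. Moreover $\xi\le g(z)\le W(x)\le1$. Optional stopping and (a) give
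$$\gamma P_zh_C\le\frac{\gamma P_zW}{W(x)-\xi/2}\le\frac{W(x)-g(z)}{W(x)-\xi/2}\le1-g(z)+\xi/2 .$$
Since $h_S\le h_C+h_{S\setminus C}$ and $\xi\le g(z)\delta/(1+\delta)$, it follows that
$$L(x)-\gamma P_zL\ge(1+\delta)(g(z)-\xi)\ge g(z).$$
So $z\in\mathcal F_L$. Overall, this happens with probability $\Omega(\xi^3c_z/\log^3|\mathcal E|)$. Multiplying by $w(z)$ and summing completes the proof. ∎

### D.3 Proof of Theorem 5

Hats denote empirical quantities. Fix an optimal safe $\Pi^*$ of the true MDP, and let $V^{\Pi^*}=V^*+R_{\Pi^*}$ be its worst-case cost. Because the two tolerances are equal, $\theta$ is a constant that does not depend on the data, and the test at $x_0$ always passes. Consider the $O(n^2)$ functions
$$f\in\big\{\widehat V^*,\ \widehat V^{\Pi^*}\big\}\cup\big\{\widehat V^*+\widehat L_S\big\}_S ,$$
all of which take values in $[0,M]$ with $M=3H$.

*Concentration.* Let $\ell=\ln(2|\mathcal E|HN/\eta)$. We claim that with probability at least $1-\eta$, for all these $f$ and all pairs,
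$$|(P_{x,a}-\widehat P_{x,a})f|\le\operatorname{err}(x,a):=C\Big(\sqrt{\ell\operatorname{Var}_{x,a}(f)/N}+H\ell/N\Big),\tag{6}$$
where $C$ is universal and the variance is under $P_{x,a}$.

Fix $x$. In the empirical Bellman equations, replace the equation at $x$ by $V(x)=r_1$. In (2), use the gaps computed from this $V$, and replace the equation at $x$ by $W(x)=r_2$. For $r\in[0,H]\times[0,B]$, the resulting function $f^r$ is bounded by $M$ and does not depend on the samples drawn at $x$. It equals $f$ when $r_1,r_2$ are the values at $x$ of the unmodified solutions.

By contraction, $V$ is $1$-Lipschitz in $r_1$, so the gaps are $2$-Lipschitz and $f^r$ is $O(H)$-Lipschitz in $r$, all in the maximum norm. Apply Bernstein's inequality to $f^r$ on a grid of spacing $1/N$, with a union bound. The function $f$ is within $O(H/N)$ of a grid function, and standard deviations are $1$-Lipschitz in the maximum norm. This gives (6).

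*Transfer.* We next show that, for every deterministic stationary $\sigma$,
$$d_\sigma+\gamma\widehat P_\sigma f\le f\ \Rightarrow\ V^\sigma\le f+\varepsilon,\qquad d_\sigma+\gamma\widehat P_\sigma f\ge f\ \Rightarrow\ V^\sigma\ge f-\varepsilon.\tag{7}$$
Let $G=(I-\gamma P_\sigma)^{-1}$ and $E=\|G(\gamma\operatorname{err}_\sigma)\|_\infty$. By (6), both implications hold with $E$ in place of $\varepsilon$, so it remains to bound $E$.

Set $F=M-f$ in the first case and $F=f$ in the second. In either case $0\le F\le M$ and $\gamma P_\sigma F\ge F-3-\gamma\operatorname{err}_\sigma$. Therefore
$$\gamma^2\operatorname{Var}_\sigma(f)\le\gamma P_\sigma F^2-(\gamma P_\sigma F)^2\le\gamma P_\sigma F^2-F^2+2M(3+\gamma\operatorname{err}_\sigma).$$
Applying $G$ gives $G(\gamma^2\operatorname{Var}_\sigma(f))\le18H^2+6HE$. The rows of $G$ sum to $H$, so the Cauchy–Schwarz inequality yields
$$E\le C\sqrt{\ell H(18H^2+6HE)/N}+CH^2\ell/N .$$
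Hence $E=O(\sqrt{H^3\ell/N}+H^2\ell/N)$. Since $\varepsilon\le H$, this is at most $\varepsilon$ once $N\ge C'H^3\ell/\varepsilon^2$ for a large enough constant $C'$.

*Conclusion.* Apply (7) to $f=\widehat V^*$, with the empirical optimal policy and with the true optimal policy. This gives $\|\widehat V^*-V^*\|_\infty\le\varepsilon$.

Next apply it to $f=\widehat V^{\Pi^*}$ with the empirically worst policy in $\Pi^*$. This gives $\widehat V^{\Pi^*}\le V^{\Pi^*}+\varepsilon$, so $\Pi^*$ is safe in the empirical MDP with tolerance $\zeta+2\varepsilon$. The parameter $\kappa$ of the empirical run is at most $2.5$ times the original one. By Theorem 1, the heaviest member has weight at least $w(\Pi^*)/(875\kappa)$.

Finally, every $\sigma$ in the output set for $S$ satisfies the first premise of (7) with $f=\widehat V^*+\widehat L_S$. Therefore
$$V^\sigma\le\widehat V^*+(\zeta+2\varepsilon+\delta/2)+\varepsilon\le V^*+\zeta+\delta/2+4\varepsilon\le V^*+\zeta+\delta .$$
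So every member of the list is $\delta$-safe in the true MDP. ∎
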